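# Convex Minimization and Monotone Variational Inequalities over Fixed Point Sets of Order-Preserving Nonexpansive Mappings in $L_p$, $2\le p<\infty$

Claude

*Autonomous unpublished manuscript*

Let $E=L_p$, $2\le p<\infty$, and let $T:E\to E$ be an order-preserving nonexpansive map with fixed point set $K\ne\emptyset$. From finitely many values of $T$ we construct a linear functional that separates a given nonfixed point from a given bounded part of $K$. This yields a hybrid steepest descent scheme for the variational inequality $\langle Gx^*,y-x^*\rangle\ge0$, $y\in K$, where $G:E\to E^*$ is continuous, $p$-strongly monotone and of growth $p-1$. The scheme converges strongly for all steps $\lambda_n\in(0,1]$ with $\lim\lambda_n=0$ and $\sum\lambda_n=\infty$. If $K$ meets the unit ball, a convex $1$-Lipschitz function can be minimized over the intersection, up to $\varepsilon$ in value and in fixed point residual, with a number of evaluations of $T$ that depends only on $p$ and $\varepsilon$. Under a Hölder error bound, this number is polynomial in $1/\varepsilon$. The order assumption cannot be omitted here. In a separable uniformly convex space, the minimization problem can be solved with finitely many evaluations for all nonexpansive maps if and only if the space has Opial's property. In $L_p(0,1)$, $1<p<\infty$, $p\ne2$, even randomized methods fail.

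## 1. Introduction

Let $E$ be a real smooth Banach space with dual $E^*$, and let $1<p<\infty$. The generalized duality map $j:E\to E^*$ is determined by $\langle jx,x\rangle=\|x\|^p$ and $\|jx\|=\|x\|^{p-1}$. A map $T:E\to E$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. We write $K=\mathrm{Fix}(T)$.

Two different problems over $K$ are called variational inequalities. For a monotone map $G:E\to E^*$, one seeks $x^*\in K$ with

$$\langle Gx^*,y-x^*\rangle\ge0\quad\forall y\in K. \tag{1.1}$$

For an accretive map $G:E\to E$, one seeks $x^*\in K$ with

$$\langle j(y-x^*),Gx^*\rangle\ge0\quad\forall y\in K. \tag{1.2}$$

In a Hilbert space the problems coincide. For strongly monotone Lipschitz $G$, Yamada [1] solved them without projecting onto $K$, by the hybrid steepest descent method

$$x_{n+1}=Tx_n-\lambda_nG(Tx_n). \tag{1.3}$$

His steps satisfy

$$C1:\ \lim\lambda_n=0,\qquad C2:\ \sum\lambda_n=\infty,$$

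and a third condition, later weakened by Xu and Kim [2]. Chidume, Chidume and Ali [3] studied an averaged form of (1.3) under $C1$ and $C2$ alone, in a class of spaces that contains $L_p$, $2\le p<\infty$.

The problem treated in [3] is (1.2). However, it is (1.1) that expresses optimality in convex minimization over $K$, the main application of Yamada's method. For example, the point of $K$ nearest to $u$ solves (1.1) with $Gx=j(x-u)$. The solution of (1.2) with $Gx=x-u$ is the image of $u$ under the sunny nonexpansive retraction, which is in general a different point.

The difficulty with (1.1) is geometric. An evaluation of $T$ at $u$ shows that

$$K\subset\{y:\|Tu-y\|\le\|u-y\|\}. \tag{1.4}$$

If $Tu\ne u$, this set is a half-space in a Hilbert space, but in $L_p$ it need not be convex. One way around this is to replace nonexpansiveness by a Bregman-type condition, as for relatively nonexpansive maps [4]. That changes the class of maps. For maps nonexpansive in the norm, the closest work known to us is that of Xu [5] and of Matsushita and Takahashi [6]. Their schemes project onto sets built from the closed convex hull of all approximate fixed points of a given accuracy, so each step uses the values of $T$ on an infinite set.

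In this paper we ask whether (1.1) can be treated, as in (1.3), by evaluating $T$ at points. We prove the following.

**(a)** If $T$ is nonexpansive and order preserving on $L_p$, $2\le p<\infty$, and $K\ne\emptyset$, then finitely many values of $T$ give a half-space that replaces (1.4) on any prescribed ball (Theorem 3.2).

**(b)** For such $T$, a hybrid steepest descent scheme converges strongly under $C1$ and $C2$ to the solution of (1.1), when $G$ is continuous, $p$-strongly monotone and of growth $p-1$ (Theorem 3.3). Approximate convex minimization over the fixed points in the unit ball has a complexity bound that does not depend on the dimension (Theorem 3.6).

**(c)** For general nonexpansive maps on a separable uniformly convex space, that minimization problem has a finite method exactly when the space has Opial's property (Theorem 3.7). This excludes $L_p(0,1)$ for $p\ne2$. In $n$-dimensional $L_p$, $p\neq2$, deterministic methods need at least of order $n$ evaluations, even for linear projections (Theorem 3.9).

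The idea behind (a) is as follows. Let $Q$ be the sunny nonexpansive retraction onto $K$, and let $d$ be the velocity of $Qv$ as $v$ moves along a path. Then $(v-Qv)|d|^{p-2}$ is, formally, a linear functional supporting $K$ at $Qv$. It may vanish. When $T$ preserves order, we move $v$ from $u\wedge Qu$ through $u$ to $u\vee Qu$. Either these functionals separate $u$ from $K$, or $Qv$ hardly moves, and then $j(u-Qu)$ separates. Lemma 3.1 makes this precise, with resolvents in place of $Q$ and differences in place of derivatives.

The passage from (a) to (b) uses known techniques. These are dual-space steps and the switching form of mirror descent [7, 8], and the replacement of a constraint set by outer half-spaces [9, 10]. The proofs of (c) use the resisting-oracle principle of [7].

## 2. Preliminaries

Until Theorem 3.7, $E=L_p(\mu)$ is a real Lebesgue space over an arbitrary measure space, $2\le p<\infty$, and $q=p/(p-1)$. Thus $jx=|x|^{p-2}x$, and $j$ is a homeomorphism of $L_p$ onto $L_q$. The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. The closed ball with center $u$ and radius $\rho$ is $B(u,\rho)$, and $B=B(0,1)$.

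A map $T$ is *order preserving* if $x\le y$ implies $Tx\le Ty$. Positive linear contractions and the obstacle maps $x\mapsto x\vee b$ and $x\mapsto x\wedge b$ are order preserving and nonexpansive. So are convex combinations and compositions of maps with these two properties.

A space has *Opial's property* if $w_n\rightharpoonup w$ and $z\ne w$ imply

$$\liminf\|w_n-w\|<\liminf\|w_n-z\|.$$

Hilbert spaces and $\ell_p$, $1<p<\infty$, have this property, while $L_p(0,1)$, $1<p<\infty$, $p\ne2$, does not [11].

Let $f:E\to\mathbb R$ be convex and $1$-Lipschitz, and let $K\cap B\ne\emptyset$. An *$\varepsilon$-solution* is a point $x\in B$ such that

$$\|x-Tx\|\le\varepsilon,\qquad f(x)\le\inf_{K\cap B}f+\varepsilon. \tag{2.1}$$

A *method* is a rule which, given the values of $T$ at the points chosen so far, either chooses another point or stops with an output. It knows $E$, $f$ and $\varepsilon$, and its other computations are unrestricted. A *randomized method* is a family of methods indexed by a probability space, such that success is a measurable event for each $T$. These definitions make sense in any Banach space.

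**Lemma 2.1** (see [12] for (2.2)). *There is $c_p>0$ such that, for $x,y\in E$,*

$$\|x+y\|^p\ge\|x\|^p+p\langle jx,y\rangle+c_p\|y\|^p. \tag{2.2}$$

*The map $j$ is Lipschitz on bounded sets. If $p>2$ and $\beta=\min\{1,p-2\}$, then $(w,d)\mapsto w|d|^{p-2}$ is $\beta$-Hölder from bounded subsets of $E\times E$ to $E^*$, and for $0\le\tau\le1$,*

$$\big\|j(x+\tau y)-jx-(p-1)\tau|x|^{p-2}y\big\|\le C\tau^{1+\beta}(\|x\|+\|y\|)^{p-1}. \tag{2.3}$$

*None of the constants depends on $\mu$.*

For $p>2$, the assertions after (2.2) follow from Hölder's inequality and the scalar estimate

$$\big||s|^{p-2}-|t|^{p-2}\big|\le C|s-t|^\beta(|s|+|t|)^{p-2-\beta}.$$

The next lemma is a quantitative case of an estimate of Bruck [13].

**Lemma 2.2.** *Let $T$ be nonexpansive, $y\in K$, $z\in E$ and $x=(1-t)z+ty$ with $0\le t\le1$. Then*

$$\|x-Tx\|^p\le C\|z-Tz\|\,\|z-y\|^{p-1}.$$

*Proof.* We may assume $t<1$. Put $e=Tx-x$, $w=z-y$ and $r=\|z-Tz\|\le2\|w\|$. Nonexpansiveness gives

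$$\|(1-t)w+e\|\le(1-t)\|w\|,\qquad\|tw-e\|\le t\|w\|+r.$$

By (2.2), the first inequality implies $\langle jw,e\rangle\le0$. The second then implies

$$c_p\|e\|^p\le(t\|w\|+r)^p-(t\|w\|)^p\le pr(3\|w\|)^{p-1}.\qquad\square$$

Put $A=I-T$. For $\nu>0$, the resolvent $R_\nu v$ is the solution $z$ of $z+\nu Az=v$. It is the fixed point of the strict contraction $z\mapsto(v+\nu Tz)/(1+\nu)$. After $L$ Picard steps starting from $v$, the error is at most

$$\Big(\frac{\nu}{1+\nu}\Big)^L\nu\|v-Tv\|. \tag{2.4}$$

**Lemma 2.3.** *Let $T$ be nonexpansive and order preserving. Then $R_\nu$ is nonexpansive, preserves order and fixes each point of $K$. Moreover,*

$$\langle j(x-y),Ax-Ay\rangle\ge0,\qquad\langle j((x-y)^+),Ax-Ay\rangle\ge0. \tag{2.5}$$

*Proof.* Each Picard iterate, as a function of $v$, has the three properties claimed for $R_\nu$, and they pass to the limit. Since $(Tx-Ty)^+\le T(x\vee y)-Ty$, we have $\|(Tx-Ty)^+\|\le\|(x-y)^+\|$. Both inequalities in (2.5) now follow from Hölder's inequality. $\square$

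**Lemma 2.4** (see [14]). *Let $X$ be a uniformly smooth Banach space and let $T:X\to X$ be nonexpansive with a fixed point. Then $R_\nu v$ converges strongly as $\nu\to\infty$, for every $v\in X$.*

**Lemma 2.5** (see [15–17]). *Let $X$ be uniformly convex and let $T:X\to X$ be nonexpansive with $K\ne\emptyset$.*

(i) *The set $K$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x\in K$.*

(ii) *If $G:X\to X^*$ is continuous and $\langle Gx-Gy,x-y\rangle\ge\eta\|x-y\|^p$ for some $\eta>0$ and all $x,y$, then (1.1) has exactly one solution.*

(iii) *If $T$ is the arithmetic mean of nonexpansive maps $T_1,\dots,T_r$ with a common fixed point, then $K=\bigcap_i\mathrm{Fix}(T_i)$.*

Finally, we need the Bregman distance

$$D(y,x)=\tfrac1p\|y\|^p-\langle jx,y\rangle+\tfrac1q\|x\|^p.$$

By (2.2), $D(y,x)\ge(c_p/p)\|y-x\|^p$. Adding this to the same inequality with $x$ and $y$ exchanged gives

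$$\langle jx-jy,x-y\rangle\ge(2c_p/p)\|x-y\|^p. \tag{2.6}$$

**Lemma 2.6** (cf. [7, 8]). *There is $C_0=C_0(p)>0$ such that, for $x,y\in E$ and $\xi\in E^*$,*

$$D\big(y,j^{-1}(jx-\xi)\big)\le D(y,x)-\langle\xi,x-y\rangle+C_0\|\xi\|^q. \tag{2.7}$$

*In particular, if $\|\varphi\|\le1$, $\langle\varphi,x-y\rangle\ge\theta\ge0$ and $t=(\theta/(2C_0))^{p-1}$, then*

$$D\big(y,j^{-1}(jx-t\varphi)\big)\le D(y,x)-t\theta/2. \tag{2.8}$$

*Also, $D(y,\pi x)\le D(y,x)$ for $y\in B$, where $\pi x=x/\max\{1,\|x\|\}$.*

*Proof.* For $x'=j^{-1}(jx-\xi)$ we have

$$D(y,x')=D(y,x)-\langle\xi,x-y\rangle+\langle\xi,x-x'\rangle-D(x',x).$$

Young's inequality bounds the sum of the last two terms by $C_0\|\xi\|^q$. Inequality (2.8) follows because $C_0t^{q-1}=\theta/2$. For $\|e\|=1$, the derivative of $s\mapsto D(y,se)$ is $(p-1)s^{p-2}(s-\langle je,y\rangle)$. It is nonnegative for $s\ge1$ and $y\in B$, which proves the last assertion. $\square$

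## 3. Main results

We begin with the formula for the separating functional. For $p>2$, set

$$\beta=\min\{1,p-2\},\qquad s=\max\{2,p-2\},\qquad k=2s(p-1).$$

Fix $u\in E$, an integer $m\ge1$, and numbers $\nu\ge m^p$ and $\alpha\in(0,1]$. Let $z_0=R_\nu u$. For $0\le i\le m$, put

$$v_i=u+\frac im(z_0-u)^+,\qquad v_{-i}=u-\frac im(u-z_0)^+. \tag{3.1}$$

For $|i|\le m$, put $z_i=R_\nu v_i$ and $w_i=v_i-z_i=\nu Az_i$. For $1\le i\le m$, put $d_{\pm i}=m(z_{\pm i}-z_{\pm(i-1)})$. Define

$$\Phi=\alpha\,j(w_0)+\frac1m\sum_{1\le|i|\le m}w_i|d_i|^{p-2},\qquad\Delta(\nu)=\max_{|i|\le m}\|R_\nu v_i-R_{\nu^{2p}}v_i\|. \tag{3.2}$$

**Lemma 3.1.** *Let $2<p<\infty$ and let $T:E\to E$ be nonexpansive and order preserving. Suppose that $\Delta(\nu)\le m^{-p}$ and $y\in K\cap B(u,1)$. Then $\|\Phi\|\le C$ and*

$$\langle\Phi,u-y\rangle\ge\alpha\|w_0\|^p-C\alpha^{1+1/k}-Cm^{-\beta/2}. \tag{3.3}$$

*Proof.* Write $z_i'=R_{\nu^{2p}}v_i$. The resolvents are nonexpansive and fix $y$. Hence $\|w_0\|\le2$, and all the points $v_i,z_i,z_i'$ lie in $B(y,3)$. Also,

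$$\|w_i\|\le6,\qquad\|d_i\|\le2,\qquad\|w_i-w_{i-1}\|\le4/m,\qquad\|Az_i'\|\le6\nu^{-2p}. \tag{3.4}$$

In particular, $\|\Phi\|\le C$.

*Step 1. Approximate supporting functionals.* Let $|i|,|l|\le m$, $t\in[0,1]$ and $x=(1-t)z_l'+ty$. Lemma 2.2 and (3.4) give $\|Ax\|\le C\nu^{-2}$. By the first inequality in (2.5),

$$\langle j(x-z_i),w_i\rangle\le\nu\langle j(x-z_i),Ax\rangle\le C/\nu\le Cm^{-p}.$$

Since $\|z_l-z_l'\|\le m^{-p}$ and $j$ is Lipschitz on bounded sets,

$$\big\langle j\big((1-t)z_l+ty-z_i\big),w_i\big\rangle\le Cm^{-p}. \tag{3.5}$$

Now let $1\le i\le m$ and $\tau=m^{-1/2}$. Apply (3.5) with $(i,l,t)$ replaced first by $(i-1,i,\tau/m)$ and then by $(i,i-1,0)$. After multiplication by $m^{p-1}$, we obtain

$$\big\langle j\big(d_i+\tau(y-z_i)\big),w_{i-1}\big\rangle\le C/m,\qquad-\langle j(d_i),w_i\rangle\le C/m.$$

By (3.4), replacing $w_{i-1}$ by $w_i$ in the first inequality costs at most $C/m$. Add the two inequalities, use (2.3), and divide by $(p-1)\tau$. This gives

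$$\langle w_i|d_i|^{p-2},y-z_i\rangle\le C\Big(\frac1{m\tau}+\tau^\beta\Big)\le Cm^{-\beta/2}. \tag{3.6}$$

*Step 2. Their values at $u$.* Put $g=(u-z_0)^+$, $h=(z_0-u)^+$ and $e_i=z_i-z_0$ for $0\le i\le m$. Since $R_\nu$ preserves order, $0=e_0\le e_1\le\dots\le e_m$, and $d_i\ge0$ for $i\ge1$. We have

$$w_i=g-(1-i/m)h-e_i,\qquad u-z_i=g-h-e_i.$$

Where $h=0$, both expressions equal $g-e_i$. Where $h>0$, we have $g=0$ and $u-z_i\le w_i\le-e_i\le0$. Therefore, almost everywhere,

$$w_i(u-z_i)\ge w_i^2,\qquad|w_i|\ge|g-e_i|. \tag{3.7}$$

Let $S_i=\int w_i^2d_i^{p-2}\,d\mu$ and $S=\frac1m\sum_{i=1}^mS_i$. From (3.6) and (3.7),

$$\Big\langle\frac1m\sum_{i=1}^mw_id_i^{p-2},u-y\Big\rangle\ge S-Cm^{-\beta/2}. \tag{3.8}$$

*Step 3. The number $S$ controls the total displacement $e_m$.* Pointwise, by (3.7),

$$\frac{e_m^2}4\le\int_0^{e_m}|g-\xi|\,d\xi\le\sum_{i=1}^m\Big(\frac{|w_i|d_i}m+\frac{d_i^2}{2m^2}\Big).$$

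Taking norms in $L_{p/2}$ gives

$$\frac{\|e_m\|^2}4\le\frac1m\sum_{i=1}^m\|w_id_i\|_{p/2}+\frac2m.$$

We have the factorizations

$$|w_id_i|^{p/2}=\begin{cases}(w_i^2d_i^{p-2})^{p/4}(d_i^p)^{1-p/4},&2<p\le4,\\[2pt](w_i^2d_i^{p-2})^{p/(2p-4)}(|w_i|^p)^{1-p/(2p-4)},&p\ge4.\end{cases}$$

By Hölder's inequality and (3.4), they give $\|w_id_i\|_{p/2}\le CS_i^{1/s}$. By concavity, $\|e_m\|^2\le C(S+1/m)^{1/s}$. Hence

$$\|e_m\|^{1/(p-1)}\le C(S+1/m)^{1/k}. \tag{3.9}$$

*Step 4. The functional $g^{p-1}$.* Put $W=(y-z_m)^+$. Since $Ay=0$ and $\nu Az_m=g-e_m$, the second inequality in (2.5) gives

$$\int gW^{p-1}\,d\mu\le\int e_mW^{p-1}\,d\mu\le C\|e_m\|.$$

By Hölder's inequality,

$$\int g^{p-1}W\,d\mu\le\Big(\int gW^{p-1}\,d\mu\Big)^{\frac1{p-1}}\Big(\int g^p\,d\mu\Big)^{\frac{p-2}{p-1}}\le C\|e_m\|^{1/(p-1)}.$$

Now $u-y\ge(u-z_0)-e_m-W$ and $\|e_m\|\le2$. Using (3.9) and then Young's inequality, we find

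$$\begin{aligned}\alpha\langle g^{p-1},u-y\rangle&\ge\alpha\|g\|^p-C\alpha(S+1/m)^{1/k}\\&\ge\alpha\|g\|^p-S-\frac1m-C\alpha^{k/(k-1)}.\end{aligned} \tag{3.10}$$

When (3.8) and (3.10) are added, $S$ cancels. Since $k/(k-1)\ge1+1/k$,

$$\Big\langle\alpha g^{p-1}+\frac1m\sum_{i=1}^mw_i|d_i|^{p-2},u-y\Big\rangle\ge\alpha\|g\|^p-C\alpha^{1+1/k}-Cm^{-\beta/2}. \tag{3.11}$$

Apply (3.11) to the order-preserving nonexpansive map $x\mapsto-T(-x)$ and the points $-u,-y$. This replaces $v_i,z_i,g$ by $-v_{-i},-z_{-i},h$, and gives

$$\Big\langle-\alpha h^{p-1}+\frac1m\sum_{i=1}^mw_{-i}|d_{-i}|^{p-2},u-y\Big\rangle\ge\alpha\|h\|^p-C\alpha^{1+1/k}-Cm^{-\beta/2}. \tag{3.12}$$

Since $j(w_0)=g^{p-1}-h^{p-1}$ and $\|w_0\|^p=\|g\|^p+\|h\|^p$, the sum of (3.11) and (3.12) is (3.3). $\square$

We next show that the hypothesis on $\Delta(\nu)$ can be reached, and verified, with boundedly many evaluations of $T$.

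**Theorem 3.2.** *Let $E=L_p(\mu)$, $2\le p<\infty$. There are constants $c_0\in(0,1]$ and $a\ge1$, depending only on $p$, and a deterministic procedure with the following properties. Let $T:E\to E$ be nonexpansive and order preserving with $K\ne\emptyset$. Given $u\in E$, $\rho>0$ and $\varepsilon\in(0,1]$ with $\|u-Tu\|\ge\varepsilon\rho$, the procedure evaluates $T$ finitely many times and returns $\varphi\in E^*$ such that $\|\varphi\|\le1$ and*

$$\langle\varphi,u-y\rangle\ge c_0\varepsilon^a\rho\quad\forall y\in K\cap B(u,\rho). \tag{3.13}$$

*If $K$ meets $B(u,\rho)$, the number of evaluations is bounded in terms of $p$ and $\varepsilon$ alone. If, in addition, $H\ge1$, $0<\gamma\le1$ and*

$$\frac{\operatorname{dist}(x,K)}\rho\le H\Big(\frac{\|x-Tx\|}\rho\Big)^\gamma\quad\forall x\in B(u,4\rho), \tag{3.14}$$

*this number is at most $(CH/\varepsilon)^{C/\gamma}$. The procedure does not need to know $H$ or $\gamma$.*

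*Proof.* For $p=2$, take $\varphi=(u-Tu)/\|u-Tu\|$ and use (1.4). Let $p>2$. Replacing $T$ by $x\mapsto(T(u+\rho x)-u)/\rho$, we may assume $u=0$ and $\rho=1$. Set

$$a=p(k+1),\qquad\alpha=c_1\varepsilon^{pk},\qquad m=\lceil C_1\varepsilon^{-2a/\beta}\rceil,\qquad\delta=m^{-p}/16,$$

where $c_1\le1$ and $C_1\ge1$ will be chosen in terms of $p$.

*The procedure.* For $\nu=2^lm^p$, $l=0,1,\dots$, perform the following round.

1. Compute $z_0$ within $\delta$ by Picard iteration, using (2.4).
2. Form the points (3.1) from this approximation, and compute their images under $R_\nu$ and $R_{\nu^{2p}}$ within $\delta$.
3. Insert the computed points into (3.2), obtaining $\widetilde\Phi$ and $\widetilde\Delta$.
4. If $\widetilde\Delta\le m^{-p}/2$, stop and return $\varphi=\widetilde\Phi/\max\{1,\|\widetilde\Phi\|\}$.

By nonexpansiveness, the computed resolvents are within $2\delta$ of $z_i$ and $z_i'$. Thus $|\widetilde\Delta-\Delta(\nu)|\le4\delta$. The procedure therefore stops if $\Delta(\nu)\le m^{-p}/4$, and it stops only if $\Delta(\nu)\le m^{-p}$.

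*Termination.* By Lemma 2.4, $z_0$ converges as $\nu\to\infty$. Hence each $v_i$ converges to some $v_i^\infty$. By nonexpansiveness, $R_\nu v_i$ and $R_{\nu^{2p}}v_i$ both converge to $\lim_\nu R_\nu v_i^\infty$. So $\Delta(\nu)\to0$. This argument is valid in every uniformly smooth Banach lattice.

*Correctness.* Let $y\in K\cap B$. The errors in the computed $w_i$ and $d_i$ are at most $3\delta$ and $4m\delta$, respectively, and both are at most $1/m$. Lemma 2.1 gives $\|\widetilde\Phi-\Phi\|\le Cm^{-\beta}$. Therefore the conclusions of Lemma 3.1 also hold for $\widetilde\Phi$. Moreover,

$$\varepsilon\le\|Au\|\le\|Az_0\|+2\|w_0\|\le3\|w_0\|.$$

Hence

$$\langle\widetilde\Phi,u-y\rangle\ge\big(c_13^{-p}-Cc_1^{1+1/k}-CC_1^{-\beta/2}\big)\varepsilon^a.$$

Choose $c_1$ small and then $C_1$ large, so that the coefficient is positive. As $\|\widetilde\Phi\|\le C$, we obtain (3.13).

*A uniform bound.* Suppose from now on that $K$ meets $B$. By (2.4), a round uses at most $Cm\nu^{2p}\log(2\nu)\le C\nu^{2p+2}$ evaluations. Since $\nu$ doubles in each round, the total is at most $C\nu^{2p+2}$ for the last value of $\nu$. It suffices to bound this value in terms of $p$ and $m$.

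Suppose that no such bound exists. Then, for each $n$, there is an order-preserving nonexpansive map $T_n$ on some $L_p(\mu_n)$, with a fixed point in the unit ball, for which

$$\Delta(2^lm^p)>m^{-p}/4,\qquad0\le l\le n.$$

Let $X$ be the ultraproduct of these spaces along a free ultrafilter. It is a uniformly smooth Banach lattice, with coordinatewise lattice operations (see [18]). Since $\|T_n0\|\le2$, the maps $T_n$ induce a nonexpansive map of $X$. This map has a fixed point, and its resolvents are computed coordinatewise. For it, we have $\Delta(2^lm^p)\ge m^{-p}/4$ for every $l$. This contradicts the termination argument.

*The polynomial bound.* Assume (3.14), and fix $i$. The points $z_i,z_i'$ lie in $B(0,4)$ and have residuals at most $6/\nu$. So there are $b,b'\in K$ with

$$\|z_i-b\|,\ \|z_i'-b'\|\le\min\{3,6H\nu^{-\gamma}\}.$$

By (2.5),

$$\langle j(z_i-b'),v_i-z_i\rangle\ge0,\qquad\langle j(z_i'-b),v_i-z_i'\rangle\ge0.$$

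Replace $b'$ by $z_i'$ and $b$ by $z_i$, using the Lipschitz continuity of $j$ on bounded sets, and add. We get $\|z_i-z_i'\|^p\le CH\nu^{-\gamma}$. The procedure therefore stops with $\nu\le(CHm^{p^2})^{1/\gamma}$. Since $m\le C\varepsilon^{-2a/\beta}$, the stated bound follows. $\square$

We can now define the hybrid steepest descent scheme for (1.1). Given $x_n\in E$ and $\lambda_n\in(0,1]$, put

$$\rho_n=\|x_n\|+1+\log\frac1{\lambda_n},\qquad\varepsilon_n=\min\Big\{1,\frac{\|x_n-Tx_n\|}{\rho_n}\Big\},$$

$$\theta_n=c_0\varepsilon_n^a\rho_n,\qquad t_n=\Big(\frac{\theta_n}{2C_0}\Big)^{p-1}.$$

Let $\varphi_n$ be the functional returned in Theorem 3.2 for the data $(x_n,\rho_n,\varepsilon_n)$, with $\varphi_n=0$ if $\varepsilon_n=0$. Set

$$y_n=j^{-1}(jx_n-t_n\varphi_n),\qquad x_{n+1}=j^{-1}(jy_n-\lambda_nGy_n). \tag{3.15}$$

Each step uses one value of $G$ and finitely many values of $T$. It needs neither a projection nor a bound on the solution.

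**Theorem 3.3.** *Let $E=L_p(\mu)$, $2\le p<\infty$, and let $T:E\to E$ be nonexpansive and order preserving with $K\ne\emptyset$. Let $G:E\to E^*$ be continuous, and suppose that for some $\eta,\kappa>0$ and all $x,y\in E$,*

$$\langle Gx-Gy,x-y\rangle\ge\eta\|x-y\|^p,\qquad\|Gx\|\le\kappa(1+\|x\|^{p-1}). \tag{3.16}$$

*Let $\{\lambda_n\}\subset(0,1]$ satisfy $C1$ and $C2$. Then, for every $x_0\in E$, the sequence $\{x_n\}$ given by (3.15) converges strongly to the unique solution $x^*$ of (1.1).*

*Proof.* Put $D_n=D(x^*,x_n)$. By $C1$, we have $x^*\in B(x_n,\rho_n)$ for all large $n$. For those $n$, (3.13) and (2.8) give

$$D(x^*,y_n)\le D_n-t_n\theta_n/2.$$

By (3.16), there is $M$ such that $C_0\|Gy\|^q\le M(1+\|y-x^*\|^p)$ for all $y$. Using (2.7), (3.16) and $C1$, we obtain, for all large $n$,

$$D_{n+1}\le D_n-t_n\theta_n/2-\lambda_nb_n, \tag{3.17}$$

where

$$b_n=\frac\eta2\|y_n-x^*\|^p+\langle Gx^*,y_n-x^*\rangle-M\lambda_n^{q-1}.$$

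The sequence $\{b_n\}$ is bounded below.

Fix $\delta>0$. We claim that there is $\sigma>0$ such that, for all large $n$,

$$D_{n+1}>\delta\quad\Longrightarrow\quad D_{n+1}\le D_n-\sigma\lambda_n. \tag{3.18}$$

Otherwise, by (3.17), there is a subsequence along which $D_{n+1}>\delta$ and

$$\limsup\Big(\frac{t_n\theta_n}{2\lambda_n}+b_n\Big)\le0.$$

We argue along this subsequence. We have $\limsup b_n\le0$, so $\{y_n\}$ is bounded. We also have $\theta_n^p=O(\lambda_n)$. Thus $\|jx_n-jy_n\|\le t_n\to0$, and (2.6) gives $x_n-y_n\to0$. In particular, $\{x_n\}$ is bounded. Since $\rho_n\ge1$, we have $\varepsilon_n=O(\lambda_n^{1/(ap)})$. So, eventually,

$$\|x_n-Tx_n\|=\varepsilon_n\rho_n=O\Big(\lambda_n^{1/(ap)}\Big(1+\log\frac1{\lambda_n}\Big)\Big)\longrightarrow0.$$

By Lemma 2.5(i), every weak cluster point of $\{y_n\}$ lies in $K$. Hence $\liminf\langle Gx^*,y_n-x^*\rangle\ge0$. Together with $\limsup b_n\le0$, this gives $y_n\to x^*$. Then $x_{n+1}\to x^*$ by (3.15), which contradicts $D_{n+1}>\delta$. This proves (3.18).

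By (3.18) and $C2$, we have $D_n\le\delta$ for arbitrarily large $n$. Once this holds at a sufficiently large index, (3.18) shows that it holds at all later ones. Therefore $D_n\to0$, and $x_n\to x^*$. $\square$

Two consequences follow from (2.6) and Lemma 2.5(iii), respectively.

**Corollary 3.4.** *Let $E$, $T$ and $\{\lambda_n\}$ be as in Theorem 3.3, and let $u\in E$. With $Gx=j(x-u)$, the sequence (3.15) converges strongly to the point of $\mathrm{Fix}(T)$ nearest to $u$.*

**Corollary 3.5.** *Let $E$, $G$ and $\{\lambda_n\}$ be as in Theorem 3.3. Let $T_1,\dots,T_r:E\to E$ be nonexpansive and order preserving, with $K=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$. With $T=\frac1r\sum_iT_i$, the sequence (3.15) converges strongly to the unique solution of (1.1) over $K$.*

The next theorem bounds the work needed for convex minimization.

**Theorem 3.6.** *Let $2\le p<\infty$ and $0<\varepsilon\le1$. There is a number $N(p,\varepsilon)$ with the following property. For every space $E=L_p(\mu)$ and every convex $1$-Lipschitz $f:E\to\mathbb R$, a deterministic method finds an $\varepsilon$-solution, with at most $N(p,\varepsilon)$ evaluations, for every order-preserving nonexpansive $T:E\to E$ with $K\cap B\ne\emptyset$. If $H\ge1$, $0<\gamma\le1$ and*

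$$\operatorname{dist}(x,K)\le H\|x-Tx\|^\gamma\quad\forall x\in B(0,9), \tag{3.19}$$

*it uses at most $(CH/\varepsilon)^{C/\gamma}$ evaluations of $T$. In all cases it uses at most $C\varepsilon^{-ap}$ values and subgradients of $f$.*

*Proof.* Put

$$\theta=2c_0(\varepsilon/2)^a\le\varepsilon,\qquad t=\Big(\frac{\theta}{2C_0}\Big)^{p-1},\qquad L=\Big\lceil\frac2{t\theta}\Big\rceil\le C\varepsilon^{-ap}.$$

Start from $x_0=0$. If $\|x_n-Tx_n\|>\varepsilon$, obtain $\varphi_n$ from Theorem 3.2 with the data $(x_n,2,\varepsilon/2)$. Otherwise, call $n$ *feasible* and choose $\varphi_n\in\partial f(x_n)$. In both cases $\|\varphi_n\|\le1$. Set

$$x_{n+1}=\pi\big(j^{-1}(jx_n-t\varphi_n)\big),\qquad0\le n<L.$$

Let $y$ minimize $f$ over the weakly compact set $K\cap B$. If $\langle\varphi_n,x_n-y\rangle\ge\theta$ for all $n<L$, then Lemma 2.6 gives $D(y,x_L)\le1/p-Lt\theta/2<0$, which is impossible. So $\langle\varphi_n,x_n-y\rangle<\theta$ for some $n<L$. By (3.13), this index is feasible, and hence $f(x_n)-f(y)<\theta\le\varepsilon$.

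The method returns an iterate with the least value of $f$ among the feasible indices. The bounds follow from Theorem 3.2, since (3.19) implies (3.14) for $u\in B$ and $\rho=2$. $\square$

Finally, we remove the order assumption. Every nonexpansive retraction satisfies (3.19) with $H=\gamma=1$, so the obstruction below is not caused by a poor error bound.

**Theorem 3.7.** *Let $E$ be a separable uniformly convex Banach space. The following are equivalent.*

(i) *$E$ has Opial's property.*

(ii) *For every convex $1$-Lipschitz $f$ and every $\varepsilon>0$, some deterministic method stops at an $\varepsilon$-solution for every nonexpansive $T:E\to E$ with $K\cap B\ne\emptyset$.*

(iii) *For every $f\in E^*$ of norm one and every $\varepsilon>0$, some randomized method stops at an $\varepsilon$-solution with probability at least $2/3$ for every nonexpansive retraction of $E$ onto a segment $[0,v]$, $v\in B$.*

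*In (ii) and (iii), the number of evaluations may depend on $T$.*

*Proof.* (i)$\Rightarrow$(ii). Evaluate $T$ along a dense sequence $\{e_i\}$ in $B$. Put $f^*=\inf_{K\cap B}f$ and

$$O_N=\{y\in B:\|Te_i-y\|\le\|e_i-y\|\text{ for }i\le N\},\qquad\ell_N=\inf_{O_N}f.$$

The sets $O_N$ decrease and contain $K\cap B$. So $\ell_N$ is nondecreasing and $\ell_N\le f^*$. Stop as soon as some $i\le N$ satisfies $\|e_i-Te_i\|\le\varepsilon$ and $f(e_i)\le\ell_N+\varepsilon$, and return $e_i$. This output is an $\varepsilon$-solution. By density, the method does stop if $\ell_N\to f^*$.

To prove this limit, choose $y_N\in O_N$ with $f(y_N)\le\ell_N+1/N$, and pass to a subsequence converging weakly to some $y\in B$. For every $i$,

$$\liminf\|Ty-y_N\|\le2\|y-e_i\|+\liminf\|y-y_N\|.$$

Density and Opial's property give $Ty=y$. By weak lower semicontinuity, $f^*\le f(y)\le\lim\ell_N$.

(ii)$\Rightarrow$(iii) is immediate.

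(iii)$\Rightarrow$(i). Suppose that Opial's property fails for $w_n\rightharpoonup w$ and $z\ne w$. By separability, we can pass to a subsequence for which

$$\tau(x)=\lim\|w_n-x\|$$

exists for every $x$, and $\tau(z)\le\tau(w)$. In a uniformly convex space, $\tau$ has a unique minimizer $b$, the asymptotic center of the sequence [19]. We have $b\ne w$, because otherwise $z$ would be a second minimizer. Thus $\tau(b)\ge\|w-b\|>0$.

For large $n$, put $v_n=(w_n-b)/\|w_n-b\|$. Then $v_n\rightharpoonup v=(w-b)/\tau(b)\ne0$, and

$$\lim\|x-v_n\|=\frac{\tau(b+\tau(b)x)}{\tau(b)}>1\quad\forall x\ne0. \tag{3.20}$$

Define

$$T_nx=(1-\|x-v_n\|)^+\,v_n.$$

This is a nonexpansive retraction onto $[0,v_n]$, and $T_n0=0$. By (3.20), for each fixed $x$ we have $T_nx=0$ for all large $n$.

Choose $f\in E^*$ with $\|f\|=1$ and $f(v)=-\|v\|$, and let $\varepsilon=\|v\|/3$. Take a method as in (iii), and consider a random outcome for which it succeeds on the zero map. That run queries finitely many points and returns some $x$ with $\|x\|\le\varepsilon$. For all large $n$, the run on $T_n$ receives the same answers and returns the same $x$. But, for large $n$,

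$$f(x)\ge-\varepsilon>f(v_n)+\varepsilon,$$

so $x$ is not an $\varepsilon$-solution for $T_n$. By Fatou's lemma, the probabilities of failure on $T_n$ have lower limit at least $2/3$. This contradicts (iii). $\square$

**Corollary 3.8.** *Let $E=L_p(0,1)$, $1<p<\infty$, $p\ne2$. There are a linear functional $f$ of norm one and an $\varepsilon>0$ for which no randomized method finds an $\varepsilon$-solution, with probability at least $2/3$, for every nonexpansive retraction onto a segment $[0,v]$, $v\in B$.*

In finite dimensions, the obstruction becomes a lower bound on the number of evaluations.

**Theorem 3.9.** *Let $1<p<\infty$, $p\ne2$, and put $b=(2^{q-1}-2)/3\ne0$, where $q=p/(p-1)$. Let $E$ be the $L_p$ space of the uniform probability on $n$ points. Let $f(x)=\frac1n\sum_ix(i)$ and $\varepsilon=2^{-q-2}|b|$. Suppose that a deterministic method finds an $\varepsilon$-solution for every linear contractive projection of rank at most one. Then it uses more than $2^{-q-1}|b|\,n-1$ evaluations on the zero map.*

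*Proof.* Suppose that, on the zero map, the method queries $e_1,\dots,e_N$, where $N+1\le2^{-q-1}|b|n$. Its output $x$ satisfies $\|x\|\le\varepsilon$. Let $\psi$ be a vertex of the nonempty polytope

$$\Big\{\psi\in[-1,2]^n:\ \sum_i\psi(i)=0,\ \ \langle\psi,e_l\rangle=0\text{ for }l\le N\Big\}.$$

At most $N+1$ coordinates of $\psi$ lie in $(-1,2)$. Put $v=j^{-1}\psi=|\psi|^{q-1}\operatorname{sgn}\psi$.

Let $\ell$ be the affine function that agrees with $|t|^{q-1}\operatorname{sgn}t$ at $t=-1$ and $t=2$. The mean of $\ell(\psi)$ is $\ell(0)=b$, and the two functions differ by at most $2^q$ on $[-1,2]$. Therefore

$$|f(v)-b|\le2^q(N+1)/n\le|b|/2.$$

In particular, $v\ne0$. Also, $\|v\|\le2^{q-1}$.

The map $Tz=\langle\psi,z\rangle v/\|v\|^p$ is a contractive projection onto $\mathbb Rv$, and it vanishes at every $e_l$. So the method returns the same $x$ for this $T$. However,

$$\min_{K\cap B}f=-\frac{|f(v)|}{\|v\|}\le-2^{-q}|b|=-4\varepsilon,$$

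whereas $f(x)\ge-\varepsilon$. This is a contradiction. $\square$

*Remark 3.10.* A linear map is determined by $n$ evaluations, so the order of the bound in Theorem 3.9 is optimal. For $2<p<\infty$, Theorems 3.6 and 3.9 show that order preservation changes the deterministic complexity for retractions from at least linear in the dimension to independent of it.

*Remark 3.11.* The negative results concern methods that stop with a guaranteed accuracy. They do not exclude convergence without a stopping rule. The exponents in Theorems 3.2 and 3.6 are large and have not been optimized. Without an error bound, $N(p,\varepsilon)$ is obtained by compactness, and we give no formula for it; see [20] for an effective form of Lemma 2.4 in uniformly convex, uniformly smooth spaces. We do not know whether $N(p,\varepsilon)$ can always be taken polynomial in $1/\varepsilon$, or whether Theorem 3.2 holds for $1<p<2$.
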